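\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathsf{E}}
\def\gap{\mathrm{gap}}
\def\val{\mathrm{val}}
\def\Re{\mathop{\mathrm{Re}}}

\begin{document}

\title{Sharp duality gap in the constrained inventory model\\ with a common warehouse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
We consider the deterministic inventory model with $N$ products, constant demand rates, long-run average cost, and a common warehouse whose capacity must never be exceeded. Imposing the capacity only on average leads to a convex program with one Lagrange multiplier $g^*$. We prove that the gap between the two optimal values is at most $(\frac13+o(1))\,Gm\ln N$. Here $2m$ is the largest lot prescribed by the convex program, and $G$ is $g^*$ plus the largest unit holding cost. The constant $\frac13$ is best possible. If the demand rates, setup costs and cycle lengths stay in a fixed compact subset of $(0,\infty)$, then the gap equals $g^*$ times half the demand-weighted mean lot, up to $O(N^{-1/7})$. The strategies are obtained from a linear equation for a change of time.

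\section{Introduction}\label{sec1}

In the convex analytic approach to constrained impulse control, a resource is limited through an integral functional, and the constraint is priced by a Lagrange multiplier. For deterministic systems with discounting, this theory was built by Piunovskiy \cite{P}. He solved completely the one-product inventory model with a bound on the accumulated stock. As the discount vanishes, the lot corresponding to a fixed (small enough) multiplier tends to the Economic Order Quantity (EOQ), with the multiplier entering the holding cost.

The same method applies to many products sharing a warehouse, since one price of space splits the problem into single-product problems. But a warehouse limits the stock at every moment, not on average. The problem with this hard constraint is known as economic warehouse lot scheduling. It has been studied since the 1960s \cite{anily,GQS,HJ,homer,PP,segev}, and no general description of its optimal strategies is available. We ask how far its optimal value is from that of the convex program, and call the difference the duality gap.

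The closest earlier results are the following.
\begin{itemize}
\item In \cite{P} the constraints are integral ones, and under the Slater condition there is no gap. Constraints coupling several systems at every moment are not considered there.
\item Homer \cite{homer} and Page and Paul \cite{PP} staggered the orders of products having a common cycle length. For products with comparable data, rounding the cycles to $n$ values and staggering each class loses $O(N/n^2+n)$, which gives the bound $O(N^{1/3})$. Lots varying along a prescribed sequence of orders were used by Hariga and Jackson \cite{HJ}.
\item Anily \cite{anily} and Gallego, Queyranne and Simchi-Levi \cite{GQS} obtained a lower bound on the peak stock, and strategies within a factor $2$ of the optimum. Segev \cite{segev} gave an approximation scheme for a fixed number of products, and a polynomial-time algorithm with a factor slightly below $2$ in general.
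\item Estimates of the Shapley--Folkman type \cite{AE} grow with the number of constraints, which here is infinite. For heterogeneous weakly coupled Markov decision processes with average cost, a gap $O(\sqrt N)$ is proved in \cite{ZHW} under a uniform mixing condition.
\end{itemize}

We find the worst-case gap together with its leading constant (Theorem \ref{t2}). For example, suppose the holding cost is proportional to volume and no product takes more than $1/N$ of the mean stock in the convex program. Then the worst ratio of the two optimal values is
$$1+\Big(\frac13+o(1)\Big)\frac{\ln N}{N}.$$
The logarithm appears only if the cycle lengths are spread over many scales (Theorem \ref{t1}). For products with comparable data, the optimal cost is of order $N$, and we compute it with an additive error tending to zero (Theorem \ref{t3}). In that case the lower bound of \cite{anily,GQS} turns out to be exact up to this error. All these statements concern optimal values; computational complexity is not discussed.

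The upper bounds come from one construction. Every product is ordered periodically according to a virtual clock, whose speed is inversely proportional to the free space. This rule is a linear equation with a coercive operator. We estimate its solution by the corrector method familiar from homogenization, combined with Hoeffding's orthogonal decomposition \cite{hoeffding} and stratified sampling.

Sections \ref{sec2} and \ref{sec3} contain the model and the construction. The main results are in Sections \ref{sec4} and \ref{sec5}. In Section \ref{sec6} we allow lost sales, as in \cite{P}. All proofs are collected in the Appendix.

Throughout, $i$ is the imaginary unit and $x_+:=\max\{x,0\}$. The letter $C$ stands for absolute constants, which may change from line to line.

\section{Model description}\label{sec2}

All quantities are measured in units of volume. For the product $j=1,\ldots,N$, let
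\begin{itemize}
\item $D_j>0$ be the demand rate, and $D:=\sum_jD_j$;
\item $K_j>0$ be the setup cost of one order;
\item $H_j\ge0$ be the holding cost per unit of volume per unit time.
\end{itemize}
The case $H_j\equiv0$, where the stock enters only the constraint, corresponds to the example in \cite{P}.

The warehouse is initially empty, and orders (impulses) are delivered instantly. A {\sl strategy} specifies the moments and the sizes of the orders, finitely many on each bounded interval. The stock $x_j(t)$ is the amount ordered on $[0,t]$ minus $D_jt$, and it must be non-negative. If $n_j(t)$ is the number of orders of product $j$ on $[0,t]$, the problem is
\begin{eqnarray}
\mbox{Minimize}&:&{\cal V}:=\limsup_{t\to\infty}\frac1t\sum_{j=1}^N\Big(K_jn_j(t)+H_j\int_0^tx_j(u)\,du\Big)\label{hard}\\
\mbox{subject to}&:&\sum_{j=1}^Nx_j(t)\le d\quad\mbox{for all }t\ge0.\nonumber
\end{eqnarray}
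Here $d>0$ is the capacity. The infimum is denoted by $\val(\ref{hard})$.

If only the mean stock is bounded, one arrives at the classical convex program for the cycle lengths $t_j>0$:
\begin{equation}\label{soft}
\mbox{Minimize }\sum_j\Big(\frac{K_j}{t_j}+\frac{H_jD_jt_j}2\Big)\quad\mbox{subject to }\sum_j\frac{D_jt_j}2\le d.
\end{equation}
Its dual functional
$$h(g):=\sum_j\sqrt{2K_jD_j(H_j+g)}-gd,\qquad g\ge0,$$
has a unique maximizer $g^*$, and $G_j:=H_j+g^*>0$ for all $j$. The optimal cycle lengths and mean stocks are given by the EOQ formula:
\begin{equation}\label{eoq}
T_j:=\sqrt{\frac{2K_j}{D_jG_j}},\qquad m_j:=\frac{D_jT_j}2 .
\end{equation}
We put
\begin{equation}\label{not}
d_0:=\sum_jm_j,\qquad m:=\max_jm_j,\qquad G:=\max_jG_j,\qquad \nu:=\frac{d_0}m\in[1,N].
\end{equation}
One can regard $\nu$ as the effective number of products. Since $h'(g^*)=d_0-d$, we have $d_0\le d$ and $g^*(d-d_0)=0$. Moreover,
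\begin{equation}\label{hstar}
\frac{K_j}{T_j}=G_jm_j,\qquad \val(\ref{soft})=h(g^*)=2\sum_jG_jm_j-g^*d_0 .
\end{equation}

\begin{definition}
The duality gap is $\gap:=\val(\ref{hard})-\val(\ref{soft})$.
\end{definition}

\begin{lemma}\label{l1}
\begin{itemize}
\item[(a)] $\displaystyle\gap\ge g^*\sum_jm_j\frac{D_j}D\Big(1-\frac{D_j}{4D}\Big)\ge0$.
\item[(b)] If a strategy keeps the total stock at most $d$ on an interval $[t_1,t_2)$, then its cost on this interval is at least $(t_2-t_1)\,\val(\ref{hard})-\sum_jK_j$.
\end{itemize}
\end{lemma}

Part (a) is the Lagrangian form of the lower bound from \cite{anily,GQS}. We prove it for completeness.

\begin{remark}
The proof of (b) shows that periodic strategies come arbitrarily close to $\val(\ref{hard})$. Together with (b), this implies that $\val(\ref{hard})$ is the limit, as $\alpha\downarrow0$, of $\alpha$ times the optimal $\alpha$-discounted cost under the same hard constraint.
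\end{remark}

\section{Change of time and auxiliary results}\label{sec3}

\begin{definition}
A {\sl grouping} is a partition of the products into groups $\Gamma$ such that the values $T_j$ in one group differ at most by a factor $2$. For $j\in\Gamma$ we put
$$D_\Gamma:=\sum_{k\in\Gamma}D_k,\qquad \tau_j=\tau_\Gamma:=\frac1{D_\Gamma}\sum_{k\in\Gamma}D_kT_k,\qquad \mu_j:=\frac{D_j\tau_j}2 .$$
A {\sl timetable} is a grouping together with offsets $o_j\in\RR/\tau_j\ZZ$.
\end{definition}

Clearly, $\mu_j\le2m$ and $\sum_{j\in\Gamma}\mu_j=\sum_{j\in\Gamma}m_j$.

Fix a timetable and $\varepsilon>0$. Let $\Omega:=\prod_\Gamma\RR/\tau_\Gamma\ZZ$, with the uniform probability measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm in $L^2(\Omega)$. For $\theta=(\theta_\Gamma)\in\Omega$ and $u\in\RR$, the point $\theta+u$ is obtained by adding $u$ to every coordinate.

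Given $\theta$, the {\sl epochs} of a product $j\in\Gamma$ are the points of $o_j-\theta_\Gamma+\tau_j\ZZ$ on the axis of virtual time. Let $r_j(\theta)\in(0,\tau_j]$ be the first positive epoch. Introduce the bounded operators
$$A_jv(\theta):=D_j\int_0^{r_j(\theta)}v(\theta+u)\,du,\qquad P_jv(\theta):=\frac1{\tau_j}\int_{r_j(\theta)-\tau_j}^{r_j(\theta)}v(\theta+u)\,du,\qquad A:=\varepsilon I+\sum_jA_j .$$
If real time passes at the rate $v$ per unit of virtual time, then $A_jv$ is the stock which lasts exactly until the next epoch of product $j$. Thus the equation $Av=\lambda$ says that $\varepsilon v$ is the free space in a warehouse of size $\lambda$.

\begin{lemma}\label{l2}
For every real $w\in L^2(\Omega)$ we have $\langle A_jw,w\rangle=\mu_j\|P_jw\|^2$, so that
\begin{equation}\label{energy}
{\cal E}(w):=\langle Aw,w\rangle=\varepsilon\|w\|^2+\sum_j\mu_j\|P_jw\|^2 .
\end{equation}
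There is a unique $v\in L^2(\Omega)$ with $\langle v,1\rangle=1$ such that $Av$ equals a constant $\lambda$. Moreover, $0\le v\le\lambda/\varepsilon$ and
$$\Delta:=\lambda-d_0=\varepsilon+{\cal E}(v-1).$$
\end{lemma}

The number $\Delta$ is the extra space required by the construction. Shrinking all the lots converts it into cost.

\begin{proposition}\label{pr1}
For every timetable and every $\varepsilon>0$, with $\Theta':=\sum_j\mu_jD_j/D$,
$$\gap\le g^*\Theta'+G\Big[\Delta-\Theta'+\frac{4\Delta^2}{d_0+\Delta}+4\sum_jm_j\Big(\frac{\tau_j}{T_j}-1\Big)^2\Big].$$
Since $g^*\le G$, this inequality also holds with $\Theta'$ replaced by zero.
\end{proposition}

It remains to estimate $\Delta$. The {\sl frequencies} of a group $\Gamma$ are the numbers $\omega=2\pi l/\tau_\Gamma$, $l\in\ZZ\setminus\{0\}$. The sum $\sum_{\Gamma,\omega}$ runs over all groups and their frequencies. For $\omega\ne0$, with $\chi(x):=(e^{ix}-1)/(ix)$, put
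\begin{equation}\label{symbol}
s(\omega):=\varepsilon+\sum_jD_j\frac{\chi(\omega\tau_j)-1}{i\omega}
=\varepsilon+\sum_j2\mu_j\,\frac{1-\cos\omega\tau_j+i(\omega\tau_j-\sin\omega\tau_j)}{(\omega\tau_j)^2}
\end{equation}
and
$$\Psi(\omega):=\sum_jD_j^2\min\{\tau_j^2,\omega^{-2}\}.$$

\begin{lemma}\label{l3}
For every grouping and every $\varepsilon>0$, there exist numbers $p_\Gamma(\omega)\ge0$ with
\begin{equation}\label{pb}
p_\Gamma\Big(\frac{2\pi l}{\tau_\Gamma}\Big)\le\sum_{j\in\Gamma}\frac{D_j^2\tau_\Gamma^2}{(2\pi l)^2}=\sum_{j\in\Gamma}\frac{\mu_j^2}{\pi^2l^2},\qquad\sum_\omega p_\Gamma(\omega)\le64m^2,
\end{equation}
and offsets for which $\Delta\le\varepsilon+\big(\sqrt Q+\sqrt{W/\varepsilon}\big)^2$, where
$$Q:=\sum_{\Gamma,\omega}p_\Gamma(\omega)\Re\frac1{s(\omega)},\qquad W:=2\sum_{\Gamma,\omega}p_\Gamma(\omega)\frac{\Psi(\omega)}{|s(\omega)|^2}.$$
\end{lemma}

These sums are governed by the functions
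$$\sigma(r):=\varepsilon+\sum_j\mu_j\min\Big\{1,\frac r{\tau_j}\Big\},\qquad\Phi(R):=\sum_j\frac{\mu_j}{R\,\sigma(\tau_j/R)} .$$
Informally, $\sigma(r)$ is the amount of stock which can be adjusted within time $r$.

\begin{lemma}\label{l4}
\begin{itemize}
\item[(a)] $|s(\omega)|\ge\frac13\sigma(1/|\omega|)$.
\item[(b)] For each integer $R\ge1$, the terms of $Q$ with $|l|\ge R$ sum to at most $Cm\Phi(R)$. Also, $W\le Cm^2\Phi(1)$.
\item[(c)] $\Phi(R)\le\ln(1+d_0/\varepsilon)/\ln R$ for $R>1$, and
$$\Phi(1)\le\min\Big\{e\ln\Big(1+\frac{d_0}\varepsilon\Big),\ 2+2\log_2\frac{\max_j\tau_j}{\min_j\tau_j}\Big\}.$$
\end{itemize}
\end{lemma}

\section{First estimate: arbitrary products}\label{sec4}

No assumptions on the data are made in the next two theorems.

\begin{theorem}\label{t1}
$\displaystyle\gap\le C\,Gm\Big(1+\ln\min\Big\{\nu,\frac{\max_jT_j}{\min_jT_j}\Big\}\Big)$.
\end{theorem}

For this bound, every product forms its own group. To obtain the best constant, we also group the products on those time scales where they are numerous.

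\begin{theorem}\label{t2}
\begin{itemize}
\item[(a)] For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, such that in every model
$$\gap\le Gm\Big[\Big(\frac13+\eta\Big)\ln\nu+C_\eta\Big].$$
\item[(b)] For every $N$ there is a model with $N$ products, $H_j\equiv0$, $m_j\equiv1$, $G=g^*=1$ and $\val(\ref{soft})=d=\nu=N$, in which
$$\gap\ge\frac13\ln N-C .$$
\end{itemize}
\end{theorem}

In words, the worst case is the one where each product is much slower than all the preceding ones. The stock of product $k+1$ oscillates between $0$ and $2$, so its variance is $\frac13$. Only the $k$ faster products can absorb this oscillation, and doing so costs them about $\frac1{3k}$.

\begin{corollary}\label{cor1}
The supremum of $\val(\ref{hard})/\val(\ref{soft})$ over all models in which the $H_j$ are equal and $\nu\ge n$ is
$$1+\Big(\frac13+o(1)\Big)\frac{\ln n}n\qquad\mbox{as }n\to\infty .$$
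\end{corollary}

\section{Second estimate: comparable products}\label{sec5}

\begin{condition}\label{con1}
$D_j,K_j,T_j\in[1/\Lambda,\Lambda]$ for all $j$, where $\Lambda>1$ is fixed.
\end{condition}

For instance, this condition holds if $D_j$, $K_j$ and $d/N$ lie in a fixed compact subset of $(0,\infty)$, and the $H_j$ either all lie in the same set or are all zero. No arithmetic relations between the cycle lengths are required.

\begin{theorem}\label{t3}
Under Condition \ref{con1},
$$\val(\ref{hard})=\val(\ref{soft})+g^*\Theta+O(N^{-1/7}),\qquad\mbox{where }\ \Theta:=\sum_j\frac{D_j}D\,m_j ,$$
and the implied constant depends only on $\Lambda$.
\end{theorem}

Thus, in the limit, the hard constraint costs as much as the loss of $\Theta$ units of space, and $\Theta$ is half the demand-weighted mean lot.

\section{Inventory model with lost sales}\label{sec6}

Suppose now, as in \cite{P}, that the stock may stay at zero, and each unit of unsatisfied demand for product $j$ costs $c_j>0$. These costs are added to $\cal V$. Let $\val_{ls}$ be the optimal value under the hard constraint. The dual functional becomes
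$$h_{ls}(g):=\sum_j\min\Big\{c_jD_j,\sqrt{2K_jD_j(H_j+g)}\Big\}-gd .$$

\begin{corollary}\label{cor2}
Let $g^*$ maximize $h_{ls}$ on $[0,\infty)$, and let $m$ and $G$ be given by (\ref{eoq}) and (\ref{not}) for this $g^*$. Then, for every $\eta>0$,
$$0\le\val_{ls}-h_{ls}(g^*)\le Gm\Big[\Big(\frac13+\eta\Big)\ln N+C_\eta+1\Big].$$
\end{corollary}

\section{Conclusion}

For the deterministic inventory model with one common warehouse, the convex program with a single multiplier gives the optimal value up to $(\frac13+o(1))Gm\ln N$, and the constant cannot be reduced. For comparable products the error is an explicit bounded quantity, up to $o(1)$. The construction uses one clock for one resource, and we do not know whether the logarithmic bound survives under two or more hard constraints.

\section*{Appendix}

\underline{Proof of Lemma \ref{l1}.} (a) Fix a feasible strategy, and treat simultaneous orders one after another. Let $q_j(t)$ be the sum of the squared sizes of the orders of product $j$ on $[0,t]$. Let $F:=d-\sum_jx_j\in[0,d]$ be the free space.

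Between orders, $(x_j^2)'=-2D_jx_j$ and $(F^2)'=2DF$. An order of size $a$ of product $j$ raises $x_j^2$ by at least $a^2$ and lowers $F^2$ by at least $a^2$. Hence
$$2D_j\int_0^tx_j\ge q_j(t)-d^2,\qquad 2D\int_0^tF\ge\sum_jq_j(t)-d^2 .$$
Put $\tilde G_j:=G_j+g^*D_j/D$. The cost on $[0,t]$, increased by $g^*d\cdot t$, equals
$$\sum_j\Big(K_jn_j(t)+G_j\int_0^tx_j\Big)+g^*\int_0^tF\ \ge\ \sum_j\Big(K_jn_j(t)+\frac{\tilde G_jq_j(t)}{2D_j}\Big)-O(1).$$
We have $K_j+\tilde G_ja^2/(2D_j)\ge a\sqrt{2K_j\tilde G_j/D_j}$, and the sizes of the orders of product $j$ sum to at least $D_jt$. Therefore
$${\cal V}+g^*d\ge\sum_j\sqrt{2K_jD_j\tilde G_j}=\sum_j2G_jm_j\sqrt{1+\frac{g^*D_j}{G_jD}} .$$
Now use $\sqrt{1+x}\ge1+\frac x2(1-\frac x4)$, the inequality $g^*\le G_j$, and (\ref{hstar}).

(b) On $[t_1,t_2)$, replace $x_j(t)$ by $\min\{x_j(t),D_j(t_2-t)\}$. This creates no new orders, does not increase the stocks, and makes them vanish at $t_2$. Order the initial stocks at the moment $t_1$, paying at most $\sum_jK_j$, and repeat the resulting piece periodically. This strategy is feasible, so its average cost is at least $\val(\ref{hard})$.
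\hfill$\square$\bigskip

\underline{Proof of Lemma \ref{l2}.} Let $j\in\Gamma$. The map $(\theta,u)\mapsto\theta+u$ from $\{\theta_\Gamma=o_j\}\times[0,\tau_j)$ to $\Omega$ is a bijection preserving the uniform probability measures. In these coordinates $P_j$ is averaging over $u$, so it preserves the mean. The identity $\int_0^\tau f(u)\int_u^\tau f(r)\,dr\,du=\frac12(\int_0^\tau f)^2$ gives $\langle A_jw,w\rangle=\mu_j\|P_jw\|^2$.

By (\ref{energy}) and the Lax--Milgram theorem, $A$ has a bounded inverse, and $\langle A^{-1}1,1\rangle={\cal E}(A^{-1}1)>0$. Thus $v=\lambda A^{-1}1$, where $\lambda=1/\langle A^{-1}1,1\rangle$. Since $v-1$ and $P_j(v-1)$ have zero mean,
$$\lambda={\cal E}(v)=\varepsilon+d_0+{\cal E}(v-1).$$

It remains to show that $0\le A^{-1}1\le1/\varepsilon$. For $\theta\in\Omega$ and $t>0$, consider the Volterra equation
$$\varepsilon f(u)+\sum_jD_j\int_u^{\min\{t,\,u+r_j(\theta+u)\}}f(r)\,dr=1,\qquad0\le u<t .$$
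Its unique bounded solution is given by the Neumann series, and so is measurable in $(\theta,t,u)$. It satisfies $f(t-)=1/\varepsilon$, and $\varepsilon f'=Df$ between epochs. At an epoch $u$, the difference $f(u-)-f(u)$ is a non-negative combination of integrals of $f$ to the right of $u$. Moving backwards from $t$, we see that $f>0$. The equation then gives $f\le1/\varepsilon$.

Put $f_t(\theta):=f(0)$ for $t>0$, and $f_t:=0$ for $t\le0$. By uniqueness, $f(u)=f_{t-u}(\theta+u)$. Hence
$$\varepsilon f_t(\theta)+\sum_jD_j\int_0^{r_j(\theta)}f_{t-u}(\theta+u)\,du=1,\qquad t>0 .$$
Averaging over $t\in(0,n)$ shows that the functions $v_n:=\frac1n\int_0^nf_t\,dt$ satisfy $\sup|Av_n-1|=O(1/n)$. So $v_n\to A^{-1}1$ in $L^2(\Omega)$, and $0\le v_n\le1/\varepsilon$.
\hfill$\square$\bigskip

\underline{Proof of Proposition \ref{pr1}.} Put $\beta:=d_0/\lambda<1$, $\rho_j:=\tau_j/T_j\ge\frac12$, and $y_j:=\mu_j\|P_jv\|^2\ge\mu_j$. For almost all $\theta$, the right-continuous function
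$$F(u):=\lambda-\sum_jA_jv(\theta+u)$$
equals $\varepsilon v(\theta+u)$ for almost all $u$. Hence $0\le F\le\lambda$ everywhere.

For such $\theta$, define the real time by $t(u):=\beta\int_0^uv(\theta+r)\,dr$. Order product $j$ at time zero and at the images of its positive epochs, each time exactly the amount consumed before the image of the next epoch. After the orders with epochs up to $u$ have been placed, the stock at time $t(u)$ is $\beta A_jv(\theta+u)$. So the total stock never exceeds $\beta\lambda=d_0\le d$.

By Birkhoff's ergodic theorem, for almost all $\theta$ the cost per unit of virtual time has a limit $a(\theta)$, and $t(u)/u$ has a limit $b(\theta)$. The means of $a$ and $b$ are $\sum_j(K_j/\tau_j+\beta^2H_jy_j)$ and $\beta$. Also $b>0$, because $\lambda=Av\le\varepsilon v+\sum_j2\mu_jP_jv$ and the time averages of $P_jv$ and $v$ coincide. Thus we have a feasible strategy with ${\cal V}=a(\theta)/b(\theta)$. On a set of positive measure, this ratio does not exceed the ratio of the means. Consequently,
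$$\val(\ref{hard})\le\sum_j\Big(\frac{G_jm_j}{\beta\rho_j}+\beta H_jy_j\Big).$$
Subtract (\ref{hstar}), and use $\sum_jH_j\mu_j=\sum_jG_jm_j\rho_j-g^*d_0$ and $d_0(1-\beta)=\beta\Delta$:
\begin{equation}\label{cost}
\gap\le\sum_jG_jm_j\frac{(\beta\rho_j-1)^2}{\beta\rho_j}+\beta\sum_jH_j(y_j-\mu_j)+\beta g^*\Delta .
\end{equation}
In the first sum, the fraction is at most $4(\rho_j-1)^2+4(1-\beta)^2/\beta$, and $d_0(1-\beta)^2/\beta=\Delta^2/\lambda$.

To bound the second sum, note that $(F^2)'=2\varepsilon Dv^2$ between epochs. At an epoch of product $j$, the function $F$ drops by $D_j\tau_jP_jv$ and stays non-negative, so $F^2$ drops by at least the square of this amount. Averaging over $u$ and $\theta$, we obtain
$$2\varepsilon D\|v\|^2\ge\sum_jD_j^2\tau_j\|P_jv\|^2=2\sum_jD_jy_j\ge2D\Theta' .$$
By (\ref{energy}), $\sum_j(y_j-\mu_j)=\Delta-\varepsilon\|v\|^2\le\Delta-\Theta'$. So the last two terms of (\ref{cost}) sum to at most
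$$(G-g^*)(\Delta-\Theta')+g^*\Delta=g^*\Theta'+G(\Delta-\Theta').$$
\hfill$\square$\bigskip

\underline{Proof of Lemma \ref{l3}.} {\sl Step 1: fixed offsets.} We have $A1=\varepsilon+d_0+\sum_\Gamma z_\Gamma$, where
$$z_\Gamma:=\sum_{j\in\Gamma}D_j\Big(r_j-\frac{\tau_j}2\Big)=\sum_\omega\hat z_\Gamma(\omega)e^{i\omega\theta_\Gamma},\qquad\hat z_\Gamma(\omega)=\frac1{i\omega}\sum_{j\in\Gamma}D_je^{-i\omega o_j}.$$
For a frequency $\omega$ of $\Gamma$, direct integration gives
$$Ae^{i\omega\theta_\Gamma}=e^{i\omega\theta_\Gamma}\Big(s(\omega)+\sum_{\Gamma'}\zeta_{\Gamma'}(\omega)\Big),\qquad\zeta_{\Gamma'}(\omega):=\sum_{j\in\Gamma'}D_j\frac{e^{i\omega r_j}-\chi(\omega\tau_j)}{i\omega}.$$
The function $\zeta_{\Gamma'}(\omega)$ depends only on $\theta_{\Gamma'}$ and has zero mean. Define the corrector
$$w:=-\sum_{\Gamma,\omega}\frac{\hat z_\Gamma(\omega)}{s(\omega)}\,e^{i\omega\theta_\Gamma}.$$
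It is real, belongs to $L^2(\Omega)$ because $|s|\ge\varepsilon$, and has zero mean. We have
$$Aw=-\sum_\Gamma z_\Gamma-\sum_{\Gamma,\Gamma'}\xi_{\Gamma\Gamma'},\qquad\xi_{\Gamma\Gamma'}:=\sum_\omega\frac{\hat z_\Gamma(\omega)}{s(\omega)}\,e^{i\omega\theta_\Gamma}\zeta_{\Gamma'}(\omega),$$
where $\omega$ runs over the frequencies of $\Gamma$.

The diagonal terms $\xi_{\Gamma\Gamma}$ are constants. Indeed, for $j\in\Gamma$ and a frequency $\omega$ of $\Gamma$, we have $\chi(\omega\tau_j)=0$ and $e^{i\omega(\theta_\Gamma+r_j)}=e^{i\omega o_j}$.

For $\Gamma\ne\Gamma'$, the function $\xi_{\Gamma\Gamma'}$ depends on two coordinates and integrates to zero in each of them. Hence it is orthogonal to $w$, and to the terms corresponding to other unordered pairs of groups. Thus, with $\xi:=\sum_{\Gamma\ne\Gamma'}\xi_{\Gamma\Gamma'}$,
\begin{equation}\label{two}
{\cal E}(w)=\sum_{\Gamma,\omega}|\hat z_\Gamma(\omega)|^2\Re\frac1{s(\omega)},\qquad
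\|\xi\|^2\le2\sum_{\Gamma,\omega}\frac{|\hat z_\Gamma(\omega)|^2}{|s(\omega)|^2}\sum_{\Gamma'\ne\Gamma}\|\zeta_{\Gamma'}(\omega)\|^2 .
\end{equation}

The function $y:=v-1-w$ has zero mean, and $Ay-\xi$ is a constant. Therefore $\varepsilon\|y\|^2\le{\cal E}(y)=\langle\xi,y\rangle$, which gives ${\cal E}(y)\le\|\xi\|^2/\varepsilon$. By (\ref{energy}), $\sqrt{\cal E}$ is a norm, so Lemma \ref{l2} yields
\begin{equation}\label{tri}
\Delta\le\varepsilon+\Big(\sqrt{{\cal E}(w)}+\|\xi\|/\sqrt\varepsilon\Big)^2 .
\end{equation}

{\sl Step 2: random offsets.} Cut the circle $\RR/\tau_\Gamma\ZZ$ into arcs of lengths $\tau_\Gamma D_j/D_\Gamma$, $j\in\Gamma$. Choose all the $o_j$ independently, each uniformly on its own arc. Let $\EE$ be the corresponding expectation, and put $p_\Gamma(\omega):=\EE|\hat z_\Gamma(\omega)|^2$.

Let $\psi$ be a bounded function on $(0,\tau_\Gamma]$ with zero mean. For fixed $\theta$, the sum $\sum_{j\in\Gamma}D_j\psi(r_j)$ has independent terms, and its expectation is zero by the choice of the arcs. Adding up the variances and integrating over $\theta$, we obtain
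\begin{equation}\label{strat}
\EE\Big\|\sum_{j\in\Gamma}D_j\psi(r_j)\Big\|^2\le\sum_{j\in\Gamma}D_j^2\cdot\frac1{\tau_\Gamma}\int_0^{\tau_\Gamma}|\psi|^2 .
\end{equation}
Taking $\psi(r)=e^{i\omega r}$ for a frequency $\omega$ of $\Gamma$ gives the first inequality in (\ref{pb}). For arbitrary $\omega\ne0$, the function $\psi(r)=e^{i\omega r}-\chi(\omega\tau_\Gamma)$ has mean square $1-|\chi(\omega\tau_\Gamma)|^2\le\min\{1,(\omega\tau_\Gamma)^2\}$. So (\ref{strat}) also gives $\EE\sum_{\Gamma'}\|\zeta_{\Gamma'}(\omega)\|^2\le\Psi(\omega)$.

Next, for fixed $\theta$, we have $z_\Gamma=\sum_{j\in\Gamma}D_j(r_j-\EE r_j)$. All the $r_j$, $j\in\Gamma$, are values at $o_j$ of one sawtooth function on the circle. Its oscillations on the arcs sum to at most its total variation $2\tau_\Gamma$. Hence $|z_\Gamma|\le2\tau_\Gamma\max_{j\in\Gamma}D_j\le8m$, and Parseval's identity gives the second inequality in (\ref{pb}).

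Finally, $s$ does not depend on the offsets, and different groups are independent. By (\ref{two}), $\EE{\cal E}(w)=Q$ and $\EE\|\xi\|^2\le W$. By Minkowski's inequality, the expectation of the right-hand side of (\ref{tri}) is at most $\varepsilon+(\sqrt Q+\sqrt{W/\varepsilon})^2$. So suitable offsets exist.
\hfill$\square$\bigskip

\underline{Proof of Lemma \ref{l4}.} (a) Since $s(-\omega)=\overline{s(\omega)}$, we may take $\omega>0$. All terms in (\ref{symbol}) then have non-negative real and imaginary parts. We have
\begin{equation}\label{cos}
1-\frac{x^2}{12}\le\frac{2(1-\cos x)}{x^2}\le\min\Big\{1,\frac4{x^2}\Big\},
\end{equation}
and $2(x-\sin x)/x^2\ge1/x$ for $x\ge2$. Use (\ref{cos}) if $\omega\tau_j\le2$, and the last inequality otherwise. It follows that the real and imaginary parts of $s(\omega)$ sum to at least $\frac23\sigma(1/\omega)$, which proves (a).

(b) Put
$$\sigma_2(r):=\varepsilon+\sum_j\mu_j\min\{1,r/\tau_j\}^2,\qquad\kappa(r):=\frac{\sigma_2(r)}{\sigma(r)^2}.$$
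For $r=1/|\omega|$, we have $\Re s(\omega)\le4\sigma_2(r)$ by (\ref{cos}), and $\Psi(\omega)\le8m\sigma_2(r)$. By (a),
\begin{equation}\label{kap}
\Re\frac1{s(\omega)}\le36\kappa(r),\qquad\frac{\Psi(\omega)}{|s(\omega)|^2}\le72m\kappa(r).
\end{equation}

Let $q(r):=r/\sigma(r)$, an increasing function. We claim that $\int_0^t\kappa\le3q(t)$. Apart from the points $\tau_j$,
$$\kappa(r)=q'(r)+q(r)^2\sum_{j:\,\tau_j>r}\frac{\mu_j}{\tau_j^2}.$$
Number the products so that $\tau_1\ge\tau_2\ge\ldots$, and put $S_j:=\sum_{k\le j}\mu_k/\tau_k$. Then $q(\tau_j)\le1/S_j$. So the integral of the second term over $[0,t]$ is at most
$$\sum_j(S_j-S_{j-1})\min\{q(t),1/S_j\}^2\le\int_0^\infty\min\{q(t),1/x\}^2dx=2q(t),$$
and the claim follows.

When $r$ changes by a bounded factor, so do $\sigma$, $\sigma_2$ and $\kappa$. Therefore
$$\sum_{l\ge R}\frac1{l^2}\,\kappa\Big(\frac{\tau_j}{2\pi l}\Big)\le\frac C{\tau_j}\sum_{l\ge R}\int_{\tau_j/(l+1)}^{\tau_j/l}\kappa(r)\,dr\le\frac{C}{R\,\sigma(\tau_j/R)} .$$
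Together with (\ref{pb}), (\ref{kap}) and $\mu_j\le2m$, this gives both assertions.

(c) The function $\Phi$ is non-increasing, because $q$ increases. Moreover,
$$\int_1^\infty\Phi(R)\frac{dR}R=\sum_j\frac{\mu_j}{\tau_j}\int_0^{\tau_j}\frac{dr}{\sigma(r)}=\int_0^\infty\frac{\sigma'(r)}{\sigma(r)}\,dr=\ln\Big(1+\frac{d_0}\varepsilon\Big).$$
This proves the bound for $R>1$. The first bound on $\Phi(1)$ follows from $\Phi(1)\le e\Phi(e)$. For the second one, cover the values $\tau_j$ by at most $1+\log_2(\max_j\tau_j/\min_j\tau_j)$ intervals of the form $[t,2t)$. If $\tau_j\in[t,2t)$, then $\sigma(\tau_j)\ge\frac12\sum_{k:\,\tau_k\in[t,2t)}\mu_k$. So each interval contributes at most $2$ to $\Phi(1)$.
\hfill$\square$\bigskip

\underline{Proof of Theorem \ref{t1}.} Let each product form its own group, so that $\tau_j=T_j$, and take $\varepsilon=m$. By Lemmas \ref{l3} and \ref{l4}(b), $\Delta\le m+Cm\Phi(1)$ for suitable offsets. By Proposition \ref{pr1}, $\gap\le5G\Delta$. It remains to apply Lemma \ref{l4}(c).
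\hfill$\square$\bigskip

\underline{Proof of Theorem \ref{t2}.} (a) Fix an integer $R\ge4$, and put $\varepsilon:=Rm$ and $L:=\ln(1+\nu)\ge\ln(1+d_0/\varepsilon)$. The constants in $O_R(\cdot)$ depend only on $R$.

{\sl The grouping.} For $b\in\ZZ$, the {\sl scale} $b$ consists of the products with $T_j\in[R^{2b},R^{2b+2})$. Put
$$M_b:=\varepsilon+\sum_{j:\,T_j<R^{2b+2}}m_j .$$
Call the scale $b$ {\sl crowded} if $M_b>(1+1/R)M_{b-2}$. If $b_1<b_2<\ldots$ are the crowded scales, then $M_{b_{k+2}}>(1+1/R)M_{b_k}$. Hence
\begin{equation}\label{geo}
\sum_{b\ \mathrm{crowded}}(m/M_b)^{1/3}=O_R(1).
\end{equation}
On a scale which is not crowded, every product forms its own group. On a crowded scale, put $\delta_b:=(m/M_b)^{2/3}\le1$. Cut $[R^{2b},R^{2b+2})$ into $O_R(1/\delta_b)$ intervals whose endpoints have ratio at most $1+\delta_b$, and let the products in one interval form a group.

The values $\tau_j$ and $T_j$ lie on the same scale, and the sums of $\mu_j$ and of $m_j$ over a scale coincide. By (\ref{geo}),
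\begin{equation}\label{round}
\sum_jm_j(\tau_j/T_j-1)^2\le\sum_{b\ \mathrm{crowded}}M_b\delta_b^2=O_R(m).
\end{equation}

{\sl The sum $Q$.} By Lemma \ref{l4}(b,c), the terms with $|l|\ge R$ contribute at most $CmL/\ln R$. In the remaining terms, a group on the scale $b$ has $|\omega|\le2\pi R^{1-2b}$.

Suppose the scale $b$ is crowded. By Lemma \ref{l4}(a), $|s(\omega)|\ge M_b/(6\pi R^3)$ for these $\omega$. By the second inequality in (\ref{pb}), the scale contributes
$$O_R\Big(\frac{m^2}{\delta_bM_b}\Big)=O_R\big(m(m/M_b)^{1/3}\big).$$
By (\ref{geo}), all crowded scales together contribute $O_R(m)$.

Suppose the scale $b$ is not crowded. All products $k$ on the scales up to $b-2$ satisfy $|\omega\tau_k|\le2\pi/R$. By (\ref{symbol}) and (\ref{cos}),
$$|s(\omega)|\ge\Re s(\omega)\ge(1-4/R^2)M_{b-2}\ge(1-2/R)M_b .$$
Since $\sum_{l\ne0}(\pi l)^{-2}=\frac13$, the first inequality in (\ref{pb}) shows that the scale contributes at most
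$$\frac{m}{3(1-2/R)}\cdot\frac{M_b-M_{b-1}}{M_b}\le\frac m{3(1-2/R)}\ln\frac{M_b}{M_{b-1}} .$$
These logarithms sum to at most $L$. Altogether,
$$Q\le\Big(\frac13+\frac C{\ln R}\Big)mL+O_R(m).$$

{\sl The gap.} By Lemma \ref{l4}(b,c), $W/\varepsilon\le CmL/R$. So Lemma \ref{l3} provides offsets with
$$\Delta\le\varepsilon+(1+R^{-1/2})Q+(1+R^{1/2})\frac W\varepsilon\le\Big(\frac13+\frac C{\ln R}\Big)mL+O_R(m).$$
In particular, $\Delta^2/d_0=O_R(mL^2/\nu)=O_R(m)$. Now Proposition \ref{pr1}, (\ref{round}) and $L\le\ln\nu+\ln2$ give the assertion, if $R$ is chosen so that $C/\ln R\le\eta$.

(b) We choose the products one after another, always with $H_j=0$ and $D_j=2/K_j$. For any $k$ such products and $d=k$, we have $h(g)=k(2\sqrt g-g)$. Hence $g^*=1$, $m_j\equiv1$ and $\val(\ref{soft})=k$.

Let $b_k^2$, with $b_k>0$, be the value of problem (\ref{hard}) for the first $k$ products and capacity $1$. Multiplying all moments and sizes of orders by $y$ shows that the value for capacity $y$ is $b_k^2/y$. Taking $y=k$, we deduce from Lemma \ref{l1}(a) and Theorem \ref{t1} that
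\begin{equation}\label{bk}
k\le b_k\le k+C\ln(1+k).
\end{equation}

Suppose $K_1,\ldots,K_k$ are chosen, and let $\bar K$ be their sum. Consider a feasible strategy for $k+1$ products and capacity $1$. Let $[t_1,t_2)$ be the interval between two consecutive ordering moments of product $k+1$. Its stock there is at least $D_{k+1}(t_2-t)$, so $a:=D_{k+1}(t_2-t_1)\in(0,1]$.

Cut this interval into $n$ equal parts, numbered $l=0,\ldots,n-1$ from the right. On part $l$, the first $k$ products occupy at most $1-al/n$. Apply Lemma \ref{l1}(b) to them on each part. The cost on $[t_1,t_2)$, divided by $t_2-t_1$, is then at least
$$\frac2a\Big(1-\frac{n\bar K}{K_{k+1}}\Big)+\frac{b_k^2}n\sum_{l=0}^{n-1}\frac1{1-al/n}\ \ge\ (1-\delta)\Big[\frac2a+b_k^2\Big(1+\frac a2+\frac{a^2}3\Big)\Big],$$
where $\delta:=\max\{1/n,\,n\bar K/K_{k+1}\}$. Here we used $1/(1-x)\ge1+x+x^2$.

Substitute $a=2x/b_k$, and put $z:=(1-x)_+$. The expression in square brackets becomes
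$$b_k^2+b_k\Big(x+\frac1x\Big)+\frac43x^2\ \ge\ b_k^2+b_k(2+z^2)+\frac43(1-2z)\ \ge\ (b_k+1)^2+\frac13-\frac{16}{9b_k}.$$
The intervals $[t_1,t_2)$ cover the time axis. Also, $\delta$ is as small as we like if first $n$ and then $K_{k+1}$ are large. So we can choose $K_{k+1}$ such that
$$b_{k+1}^2\ge(b_k+1)^2+\frac13-\frac2{b_k}.$$
By (\ref{bk}), for $k\ge6$,
$$b_{k+1}-b_k-1\ge\frac{1/3-2/k}{b_{k+1}+b_k+1}\ge\frac1{6k}-\frac{C\ln k}{k^2}.$$
Hence $b_N\ge N+\frac16\ln N-C$. For $d=N$, we obtain
$$\gap=\frac{b_N^2}N-N\ge2(b_N-N)\ge\frac13\ln N-C.$$
\hfill$\square$\bigskip

\underline{Proof of Corollary \ref{cor1}.} If the $H_j$ are equal, then $G_j\equiv G$, and $\val(\ref{soft})\ge Gd_0=Gm\nu$ by (\ref{hstar}). The upper bound follows from Theorem \ref{t2}(a), since $\ln\nu/\nu$ decreases for $\nu\ge3$. The lower bound follows from Theorem \ref{t2}(b).
\hfill$\square$\bigskip

\underline{Proof of Theorem \ref{t3}.} All implied constants depend only on $\Lambda$. The numbers $G$, $m$ and $\Theta$ are $O(1)$, while $D$ and $d_0$ are of order $N$. Lemma \ref{l1}(a) gives $\gap\ge g^*\Theta-O(1/N)$. By Theorem \ref{t1}, $\gap=O(1)$, so for the upper bound we may assume that $N$ is large.

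Put $\varepsilon:=N^{-1/7}$ and $n:=\lceil N^{4/7}\rceil$. Cut $[1/\Lambda,\Lambda]$ into $n$ equal intervals, and group the products according to the interval containing $T_j$. Then $\tau_j/T_j=1+O(1/n)$, so
\begin{equation}\label{r3}
\Theta'=\Theta+O(1/n),\qquad\sum_jm_j(\tau_j/T_j-1)^2=O(N/n^2)=O(N^{-1/7}).
\end{equation}

By (\ref{pb}), $\sum_{\Gamma,\omega}p_\Gamma(\omega)=O(n)$. All frequencies satisfy $|\omega|\ge2\pi/\Lambda$, so Lemma \ref{l4}(a) gives $|s(\omega)|^{-2}=O(\omega^2/N^2)$. Both $\Psi(\omega)$ and $\Re s(\omega)-\varepsilon$ are $O(N/\omega^2)$. Therefore
$$W=O(n/N),\qquad Q=\sum_{\Gamma,\omega}\frac{\varepsilon\,p_\Gamma(\omega)}{|s(\omega)|^2}+O(n/N).$$
In the last sum, the terms with $|\omega|\le\sqrt N$ contribute $O(n/N)$. For $|\omega|>\sqrt N$, formula (\ref{symbol}) and $|\chi(x)|\le2/|x|$ give
$$\omega s(\omega)=\varepsilon\omega+iD+O(D/\sqrt N).$$
By (\ref{pb}), these terms contribute at most $1+O(N^{-1/2})$ times
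$$\sum_jD_j^2\sum_{l\ne0}\frac\varepsilon{\varepsilon^2(2\pi l/\tau_j)^2+D^2}\le\sum_jD_j^2\frac{\tau_j}{2\pi}\int_{\RR}\frac{\varepsilon\,d\omega}{\varepsilon^2\omega^2+D^2}=\sum_j\frac{D_j^2\tau_j}{2D}=\Theta' .$$
Thus $Q\le\Theta'+O(N^{-3/7})$ and $W/\varepsilon=O(N^{-2/7})$. Lemma \ref{l3} provides offsets with $\Delta\le\Theta'+O(N^{-1/7})$. In particular, $\Delta^2/d_0=O(1/N)$. Proposition \ref{pr1} and (\ref{r3}) now give $\gap\le g^*\Theta+O(N^{-1/7})$.
\hfill$\square$\bigskip

\underline{Proof of Corollary \ref{cor2}.} If some $H_j=0$, then $h_{ls}$ has infinite slope at zero, so again all $G_j>0$. For the lower bound, repeat the proof of Lemma \ref{l1}(a) with $G_j$ in place of $\tilde G_j$, using only $F\ge0$. Each ordered unit then costs at least $\sqrt{2K_jG_j/D_j}$, and each lost unit costs $c_j$. The ordered and the lost amounts on $[0,t]$ sum to at least $D_jt$. Hence ${\cal V}\ge h_{ls}(g^*)$.

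For the upper bound, let $I_0$ and $I_1$ be the sets of products with $2G_jm_j<c_jD_j$ and $2G_jm_j\le c_jD_j$, respectively. The right derivative of $h_{ls}$ at $g^*$ is $\sum_{I_0}m_j-d\le0$. If $g^*>0$, the left derivative is $\sum_{I_1}m_j-d\ge0$. Adding products one at a time, we find a set $I$ with $I_0\subset I\subset I_1$ such that
$$d_I:=\sum_{j\in I}m_j\le d,\qquad g^*(d-d_I)\le g^*m .$$
Never order the products outside $I$. If $I$ is non-empty, apply Theorem \ref{t2}(a) to the products in $I$ with capacity $d_I$; the multiplier of that model is $g^*$. This gives
$$\val_{ls}\le h_{ls}(g^*)+g^*(d-d_I)+Gm\Big[\Big(\frac13+\eta\Big)\ln N+C_\eta\Big],$$
and $g^*(d-d_I)\le Gm$.
\hfill$\square$

\end{document}
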